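# On the visibility of the spike in Bayesian robust regression with diverging number of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For robust regression with $p/n\to\kappa$, Nevo and Ritov (2015) use a prior with about $\phi$ large coefficients and a normal spike of variance $n^{-\xi}$ for the others. We ask when the data can tell this spike from an atom at zero. We find the limit law of the Bayes factor, with its exact constant, for every $\phi\to\infty$ with $\phi=o(n)$ and every error density whose logarithm is concave and Lipschitz. For smooth errors the boundary is $\xi=3/2$. For Laplace errors and $\phi=n^\nu$ it is $\xi=\min\{5/3,(7-\nu)/4\}$. When $\nu>1/3$, the small coefficients are detected although their squared norm is negligible next to the squared error in estimating the large ones. At that boundary, no test that is valid for all sparse vectors has power above its level. With Laplace errors, ignorance of the error scale and of the slab hyperparameters costs nothing asymptotically.

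## 1 Introduction

A spike-and-slab prior declares most regression coefficients negligible. It can do so with an atom at zero, or with a narrow normal distribution (George and McCulloch, 1993). The second choice is usually made for computational convenience. It is nevertheless a different statement about the world: very many tiny effects are present.

Nevo and Ritov (2015) make the second choice for robust regression with $p/n\to\kappa$. About $\phi$ of their coefficients have variance of order $1/\phi$, and the others have variance $\delta_2^2$ of order $n^{-\xi}$. Their consistency theorem allows any $\xi>1$. Their simulations use $\xi=3/2$ and Laplace errors. We ask for which values of $\xi$ the spike leaves a trace in the data.

The relevant quantity is $s=p\delta_2^2$, which is essentially the squared norm of the small coefficients. Existing theory points to the scale $s\asymp n^{-1/2}$. With normal errors and $p\asymp n$, this is the boundary for detecting a dense signal (Ingster, Tsybakov and Verzelen, 2010). At least as much is needed when the null hypothesis is sparsity (Nickl and van de Geer, 2013; Carpentier and Verzelen, 2021). It is also the accuracy of variance component and moment estimators of signal strength, which allow non-normal errors (Dicker and Erdogdu, 2017; Chen, Liu and Mukherjee, 2024). Recent work on learning the prior treats a fixed prior family with normal errors (Fan et al., 2025; Lee and Deb, 2026). These results do not describe a vanishing spike seen through robust errors, behind a growing number of large coefficients.

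We solve that problem exactly. The small coefficients act as additional normal noise, which rounds off any corner of the error density. The uncertainty about the large coefficients has already rounded the corner, by a variance of order $\phi/n$. Under the prior, however, this first rounding is predictable to within $\sqrt\phi/n$, so a much smaller second one can still be seen. For Laplace errors and $\phi\gg n^{1/3}$ the boundary is
$$s\asymp\phi^{1/4}n^{-3/4},$$
which lies below both $n^{-1/2}$ and $\phi/n$.

Several ingredients are borrowed. The description of estimation error as added normal noise, and its analysis by leaving out one observation, come from El Karoui et al. (2013); see Sáenz and Sur (2026) for posterior distributions. The score $f''/f$ for a small added variance appears in Chesher (1991). The reduction to a normal sequence by splitting and debiasing is in the spirit of Ndaoud and Tsybakov (2020). The main new steps are a sharp information bound for non-smooth errors, and a division of the sample according to the residuals that loses asymptotically no information.

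Section 2 gives the model and a limitation of uniformly valid tests. Section 3 states the main theorem, and Section 4 constructs a test. Laplace errors are worked out in Section 5. Section 6 contains remarks, and all proofs are in Section 7.

## 2 A blind spot of uniformly valid tests when $p/n\to\kappa$

We write $\|\cdot\|$ for the Euclidean norm, $g_t$ for the $N(0,t)$ density, and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ may change from line to line. The model is
$$Y=X\beta+\epsilon,$$
with $X$, $\beta$ and $\epsilon$ independent. We assume:

- **(M1)** $p/n\to\kappa\in(0,\infty)$.
- **(M2)** The rows $X_i^T$ of $X$ are i.i.d. standard normal vectors.
- **(M3)** The $\epsilon_i$ are i.i.d. with density $f$, and $\log f$ is concave and $B$-Lipschitz on $\mathbb R$.

Assumption (M3) covers the Laplace, asymmetric Laplace, logistic and Huber densities. Put $\psi=-(\log f)'$, $I=E\psi(\epsilon_1)^2$ and $f_t=f*g_t$. The function $\psi$ is nondecreasing, the measure $d\psi$ has mass at most $2B$, and $\int f\,d\psi=I$. Also, $f''=\psi^2f-f\,d\psi$ is a finite signed measure.

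We measure the roughness of $f$ at variance $t$ by
$$K(t)=\int(g_t*\mu)^2=\iint g_{2t}(z-z')\,\mu(dz)\mu(dz'),\qquad \mu=\sqrt f\,d\psi .$$
The first expression shows that $K$ is nonincreasing. The second shows that $\sqrt t\,K(t)$ is nondecreasing and bounded. Hence
$$K(t')\le K(t)\max\{1,\sqrt{t/t'}\},\qquad K(t)\le Ct^{-1/2}.\tag{1}$$

Call $f$ *regular* if $K(0+)<\infty$, and *singular* otherwise. Regularity means that $\psi$ is absolutely continuous and $K(0+)=E\psi'(\epsilon_1)^2<\infty$. In that case the identity $E\psi^4=3E\psi^2\psi'$ gives
$$J:=\int\frac{(f'')^2}{f}=K(0+)+\tfrac13E\psi(\epsilon_1)^4.\tag{2}$$

We first take the frequentist view, in which nothing but sparsity is known under the null hypothesis.

**Proposition 1.** *Assume (M1)–(M3). Let $k\to\infty$, $k=o(n)$ and $s=o(\min\{k/n,n^{-1/2}\})$. Let $\beta=\beta^0+b$, where $\beta^0$ is any $k$-sparse vector and $b$ has i.i.d. $N(0,s/p)$ entries off the support of $\beta^0$. A test whose size over all $2k$-sparse vectors is at most $\alpha$ has power at most $\alpha+o(1)$ against this alternative.*

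Thus a corner in $f$ cannot by itself reveal a spike below both $k/n$ and $n^{-1/2}$. A prior for the large coefficients changes this.

## 3 A Bayesian Comparison

We use the prior of Nevo and Ritov with given hyperparameters, and relax their condition $\phi=o(n/\log n)$.

- **(P1)** The $\beta_j$ are i.i.d. from $\frac\phi pN(0,\delta_1^2)+(1-\frac\phi p)N(0,\delta_2^2)$.
- **(P2)** $\phi\to\infty$ and $\phi=o(n)$.
- **(P3)** $\phi\delta_1^2\asymp1$ and $s=p\delta_2^2\to0$.

Let $P_a$ be the marginal law of $(X,Y)$ when $p\delta_2^2=a$. Then $P_0$ corresponds to an atom at zero, and $dP_s/dP_0$ is the Bayes factor for the continuous spike. Put $\tau=\phi/(nI)$ and
$$d_n^2=\frac n4\int_0^s\!\!\int_0^sK\Big(\tau+\frac{a+a'}2\Big)da\,da'+ns^2\Big(\frac{E\psi(\epsilon_1)^4}{12}+\frac{I^2}{2\kappa}\Big).\tag{3}$$

**Theorem 1.** *Under (M1)–(M3) and (P1)–(P3),*
$$\|P_s-P_0\|_{TV}=2\Phi(d_n/2)-1+o(1).$$
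*If $d_n\to d<\infty$, then $\log(dP_s/dP_0)$ converges in law to $N(-d^2/2,d^2)$ under $P_0$ and to $N(d^2/2,d^2)$ under $P_s$.*

By (1),
$$d_n^2\asymp ns^2K(\tau+s).\tag{4}$$
The spike can therefore be detected consistently if and only if $ns^2K(\tau+s)\to\infty$.

For regular errors $d_n^2\sim ns^2\{J/4+I^2/(2\kappa)\}$, and the large coefficients play no role. For singular errors the first term of (3) dominates. The large coefficients then enter through $\tau$, the squared error of an efficient estimator that knows their positions.

## 4 Testing with the residuals

For singular errors, a fixed division of the sample is wasteful. Both the estimation of $\beta$ and the examination of the residuals need nearly all $n$ observations. But the information on $s$ is carried by the few residuals near the singularities of $f$, and these carry little information on $\beta$. We therefore let a pilot fit decide which observations serve which purpose.

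The construction uses the following thresholding step twice. Its inputs are an estimate $\bar\beta$, a block of $m$ fresh observations, a function $h$ and a level $\sigma$. Put $R_i=Y_i-X_i^T\bar\beta$, draw an independent standard normal vector $G$, and form
$$Z=\bar\beta+\frac1m\sum_ih(R_i)X_i+(\sigma^2-\hat\sigma^2)_+^{1/2}G,\qquad\hat\sigma^2=\frac1{m^2}\sum_ih(R_i)^2.\tag{5}$$
The output has coordinates $Z_j\mathbf 1\{|Z_j|>\sigma\lambda\}$, where $\lambda^2=8\log(p/\phi)$. Its *nominal error* is the deterministic number
$$\tau_\sigma=\sigma^2\{\phi F(\delta_1^2/\sigma^2)+(p-\phi)F(0)\},\qquad F(\rho)=\rho+(1-\rho)\int_{|z|>\lambda/\sqrt{1+\rho}}z^2g_1(z)\,dz.\tag{6}$$

Fix a small $\eta>0$. Set aside two blocks of $m_1=\lfloor\eta n\rfloor$ observations each. From now on $m$ is the size of the remaining, main block. Write $\omega^2=\tau+s$, $\Lambda=K(\omega^2)^{1/2}$ and $k_t=g_t*d\psi$.

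1. Apply (5) to the first block, with $\bar\beta=0$, $h(y)=y$ and $\sigma^2=2(\phi\delta_1^2+E\epsilon_1^2)/m_1$. Call the output $\tilde\beta$ and its nominal error $\tilde\tau$. Henceforth $R_i=Y_i-X_i^T\tilde\beta$.

2. Define $A=\{y:k_{\Lambda\omega^2}(y)\ge\Lambda\}\cup[0,1/\Lambda]$ and $c_A(t)=-\int_{A^c}\psi f_t'$.

3. Apply (5) to the main block, with $\bar\beta=\tilde\beta$, $h=\psi\mathbf 1_{A^c}/c_A(\tilde\tau)$ and $\sigma^2=(1+\eta)/(mI)$. Call the output $\hat\beta$ and its nominal error $\hat\tau$. Put $\hat R_i=Y_i-X_i^T\hat\beta$.

4. For a function $k$, compute
$$T(k)=\sum_{\text{main}}k(\hat R_i)\mathbf 1\{R_i\in A\}+\frac m{m_1}\sum_{\text{second}}k(\hat R_i)\mathbf 1\{R_i\notin A\}-m\int kf_{\hat\tau}.$$

The observations that contribute to the first sum do not contribute to $\hat\beta$. The second sum corrects for the selection. The test takes $k=r^{-1}\sum_{j=1}^rk_{\tau+js/r}$ with $r$ large, and rejects $P_0$ when $T(k)<-z_\alpha(m\int k^2f)^{1/2}$, where $\Phi(z_\alpha)=1-\alpha$.

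## 5 Example

Let $f(y)=\frac\theta2e^{-\theta|y|}$. Then $I=\theta^2$, $k_t=2\theta g_t$ and $K(t)=\theta^3/\sqrt{\pi t}$. Integrating in (3) gives
$$d_n^2\sim\frac{4n\theta^3}{3\sqrt\pi}\Big\{(\tau+s)^{3/2}-2(\tau+s/2)^{3/2}+\tau^{3/2}\Big\},\qquad\tau=\frac\phi{n\theta^2}.$$
In particular,
$$d_n^2\sim\frac{4-2\sqrt2}{3\sqrt\pi}\,\theta^3ns^{3/2}\quad(\tau\ll s),\qquad\qquad d_n^2\sim\frac{\theta^4n^{3/2}s^2}{4\sqrt{\pi\phi}}\quad(s\ll\tau).$$
The boundary is $s\asymp\max\{n^{-2/3},\phi^{1/4}n^{-3/4}\}$. For $\phi\gg n^{1/3}$ it lies inside the blind spot of Proposition 1. Table 1 compares several error distributions.

**Table 1.** Critical exponent $\xi^*$ for $\phi=n^\nu$, $0<\nu<1$, and $\delta_2^2=n^{-\xi}$. The total variation distance tends to one for $1<\xi<\xi^*$, and to zero for $\xi>\xi^*$.

| Errors | Order of $K(t)$ | $\xi^*$ |
|---|---|---|
| Logistic, Huber | $1$ | $3/2$ |
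| $-\log f$ has one cusp $\lvert y\rvert^q$, $1<q<3/2$ | $t^{q-3/2}$ | $\min\{\frac{3+2q}{1+2q},\ \frac32+\frac{(3-2q)(1-\nu)}4\}$ |
| Laplace, asymmetric Laplace | $t^{-1/2}$ | $\min\{\frac53,\ \frac{7-\nu}4\}$ |

The simulations of Nevo and Ritov center the hyperparameters at $\phi=n/(3\log n)$, $\delta_1^2=(\log n)/n$ and $\delta_2^2=n^{-3/2}$. At these values $d_n^2\sim\frac14\kappa^2\theta^4\sqrt{3(\log n)/\pi}$, so their spike does become visible, though very slowly. With standard logistic errors the same prior gives $d_n^2\to\kappa^2/20+\kappa/18$, and consistent detection is impossible.

In their example $\theta$, $\phi$ and $\delta_1$ are unknown. The optimal power $\Phi(d-z_\alpha)$ given by Theorem 1 can still be approached.

**Theorem 2.** *Assume (M1), (M2), (P1) and Laplace errors. Fix $\alpha,\eta_0\in(0,1)$ and a sequence $s$. There are randomized tests, not depending on $(\theta,\phi,\delta_1)$, with the following property. Whenever (P2)–(P3) hold and $d_n\to d\in(0,\infty)$, their size under $P_0$ tends to $\alpha$, and their power under $P_s$ is at least $\Phi((1-\eta_0)d-z_\alpha)-o(1)$.*

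## 6 Discussion

Below the boundary (4), the data cannot inform the choice of the spike variance. Above it, that choice is a testable assumption. For singular errors the boundary depends on the number of large coefficients, because their estimation error blurs the feature of $f$ that reveals the small ones.

The gain over $n^{-1/2}$ uses the known shape of the error density. By Proposition 1, going below $\phi/n$ as well requires more information on the large coefficients than their number. We have treated independent predictors only. The information bound uses log-concavity and does not extend as it stands to Student errors. Finally, the test of Section 4 was designed for the proof, and we have not studied it in finite samples.

## 7 Proofs

### 7.1 Proof of Proposition 1

Subtract $X\beta^0$ and discard the columns in its support, leaving $p'\sim p$ columns. Condition on $r=\|b\|$, which satisfies $r^2\le2s$ with probability tending to one. Then $b=rw$, with $w$ uniform on the sphere. Consider also $w$ uniform among the vectors with $k$ entries $\pm k^{-1/2}$ and zeros elsewhere. This second choice gives a mixture of null distributions.

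It suffices to show that both mixtures are within $o(1)$ of the law $Q$ under which $Y$ is independent of $X$ and has i.i.d. entries with density $f_{r^2}$.

For one observation, the likelihood ratio is $L_w=f(y-rx^Tw)/f_{r^2}(y)$. We have $E_Q(L_w\mid y)=1$, and (M3) gives $E_Q(L_w-1)^2\le Cr^2$. Expanding in Hermite polynomials of $x^Tw$ yields $E_QL_wL_{w'}\le1+Cr^2|w^Tw'|$. So the second moment of the mixture likelihood ratio is at most $Ee^{v|w^Tw'|}$, where $w'$ is an independent copy of $w$ and $v=Cns=o(\min\{k,\sqrt p\})$.

This bound tends to one for the sphere. In the sparse case the overlap of the supports is hypergeometric, and hence dominated in convex order by a binomial variable (Hoeffding, 1963). Thus
$$E\cosh(2v\,w^Tw')\le\Big\{1+\frac k{p'}\big(\cosh(2v/k)-1\big)\Big\}^k\le e^{4v^2/p'}\to1,$$
which implies $Ee^{v|w^Tw'|}\to1$. ∎

### 7.2 Lemma 1: Statement and proof

Let $S$ be the set of coefficients drawn from the slab, and let
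$$\mathcal E=\Big\{\big||S|-\phi\big|\le\phi^{2/3},\ \max_i\|X_i\|^2\le(1+n^{-1/4})p\Big\}.$$
Its probability tends to one and does not depend on $a$. Let $\bar P_a$ be the law of the data given $\mathcal E$, and let $i_n(a)$ be its Fisher information for $a$.

**Lemma 1.** *Uniformly in $0<a\le s$,*
$$i_n(a)\le(1+o(1))\,n\Big\{\frac{K(\tau+a)}4+\frac{E\psi(\epsilon_1)^4}{12}+\frac{I^2}{2\kappa}\Big\}.$$

**Proof.** Let $a\in(0,s]$ be an arbitrary sequence and fix $M>0$. Write $\beta=\beta^\circ+b$. Here, given $S$, the two vectors are independent and centered normal, $\beta^\circ$ is supported on $S$, and $b$ has diagonal covariance $V$ with entries $M/n$ on $S$ and $a/p$ off $S$. This is possible because $n\delta_1^2\to\infty$.

The law of $(X,S,\beta^\circ)$ is free of $a$, and revealing these variables can only increase the information. Given them, $y=Xb+\epsilon$ has density $q(y)=E_b\prod_if(y_i-X_i^Tb)$. By the heat equation its score is
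$$\Xi=\frac12\sum_{i,j}W_{ij}\frac{\partial_i\partial_jq}q,\qquad W=\frac1pX_{S^c}X_{S^c}^T.$$
Thus $i_n(a)\le E(\Xi^2\mathbf 1_{\mathcal E})/P(\mathcal E)$.

Write $\langle\cdot\rangle$ for expectation under the posterior of $b$, and $e_i=y_i-X_i^Tb$. For $i\ne j$ we have $\partial_i\partial_jq/q=\langle\psi(e_i)\psi(e_j)\rangle$. If $f$ is regular, then also $\partial_i^2q/q=\langle(f''/f)(e_i)\rangle$. Jensen's inequality and the orthogonality of the terms then give
$$4E\Xi^2\le nJ(1+2/p)+2n^2I^2/p,$$
which proves the regular case by (2).

Now let $f$ be singular. The off-diagonal part of $\Xi$ still has second moment $O(n)$, which is negligible because $K(\tau+a)\to\infty$.

*The diagonal part.* Let $\rho_i$ be the density of $X_i^Tb$ given $X$ and $(y_j)_{j\ne i}$, and put
$$D_i=\frac{(\rho_i*(f\,d\psi))(y_i)}{(\rho_i*f)(y_i)},\qquad ED_i=I.$$
The function $U=-\log q$ is convex, since marginals of log-concave functions are log-concave (Prékopa, 1973). It satisfies $|\partial_iU|\le B$, and its Hessian is
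$$H=\operatorname{diag}(D_i)-\operatorname{Cov}\big(\psi(e)\mid y\big),\qquad\text{so}\qquad0\preceq H\preceq\operatorname{diag}(D_i).$$
For a vector field $v$, two integrations by parts give the standard identity
$$E_q(v^T\nabla U-\operatorname{div}v)^2=E_q\Big(v^THv+\sum_{i,j}\partial_iv_j\,\partial_jv_i\Big).$$
Taking $v_i=W_{ii}\partial_iU$, we obtain
$$E_q\Big(\sum_iW_{ii}\frac{\partial_i^2q}q\Big)^2\le\sum_iW_{ii}^2\,E_q(B^2D_i+D_i^2).\tag{7}$$

To justify this use of the identity, recall that a $N(0,V)$ density multiplied by a log-concave function has, after normalization, covariance at most $V$ (Brascamp and Lieb, 1976). The gradient of the log posterior is centered and equals $-V^{-1}b$ plus a bounded term. Its second moment is therefore bounded in $y$, for fixed $X$ and $V$. Integration by parts in $b$ along $X_i$ then shows that $D_i$ is bounded in $y$. So $U$ has bounded gradient and Hessian, and the identity follows by mollifying $U$.

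On $\mathcal E$ we have $W_{ii}\le1+o(1)$. By (7), it remains to prove, given any $S$ allowed by $\mathcal E$ and with $X$ unconditioned, that
$$ED_n^2\le(1+o(1))K(\tau+a)\tag{8}$$
up to a factor that tends to one as $M\to\infty$.

*Reduction to the distance between two posterior draws.* Let $b,b',b''$ be independent draws from the posterior based on the first $n-1$ observations, with expectation $\langle\cdot\rangle_-$. They are independent of $x=X_n$, and each is marginally $N(0,V)$. Put $\Delta=\|b-b'\|$ and $N=\|b\|+\|b'\|+\|b''\|$.

Given $x$ and the other observations, $D_n^2$ has mean $\int(\rho_n*(f\,d\psi))^2/(\rho_n*f)$. Let $\tilde\rho(z)=\rho_n(z)e^{B|z|/2}$. By Jensen's inequality and (M3),
$$\frac1{\rho_n*f}\le\frac{\langle e^{B|x^Tb''|}\rangle_-}f,\qquad\frac{\rho_n*(f\,d\psi)}{\sqrt f}\le\tilde\rho*\mu.$$
Hence that mean is at most $\iint\chi_x(z-z')\mu(dz)\mu(dz')$, where
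$$\chi_x(w)=\langle e^{B|x^Tb''|}\rangle_-\int\tilde\rho(z)\tilde\rho(z-w)\,dz .$$
This is the density of $x^T(b-b')$, weighted by $\exp\{B(|x^Tb|/2+|x^Tb'|/2+|x^Tb''|)\}$.

Now average over $x$, splitting it into its components along and orthogonal to $b-b'$. For any $\eta\in(0,1)$,
$$E_x\chi_x(w)\le\big\langle e^{C(N+N^2)+BN|w|/\Delta}g_{\Delta^2}(w)\big\rangle_-\le(1-\eta)^{-1/2}\big\langle e^{C_\eta(N+N^2)}g_{\Delta^2/(1-\eta)}(w)\big\rangle_-.$$
The resulting bound holds for every $w$, since the left side is lower semicontinuous and the right side is continuous. Integrating against $\mu\otimes\mu$ and using the monotonicity of $K$ gives
$$ED_n^2\le(1-\eta)^{-1/2}E\big[e^{C_\eta(N+N^2)}K(\Delta^2/2)\big].\tag{9}$$
Since $\operatorname{tr}V\to0$, the exponential factor tends to one in every $L^r$.

*The draws are not too close.* The gradient of the log posterior based on $n-1$ observations is
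$$\zeta=-V^{-1}b+\sum_{i<n}X_i\psi(y_i-X_i^Tb).$$
A posterior draw and the true vector have the same joint law with the data. So $\zeta$ is distributed as $-V^{-1}b+\sum_{i<n}X_i\psi(\epsilon_i)$, which given $\epsilon$ is centered normal with covariance $V^{-1}+\sum_{i<n}\psi(\epsilon_i)^2\,\mathrm{Id}$. Set
$$t_S=\frac\phi{n(I+1/M)},\qquad t_{S^c}=a,\qquad t=t_S+t_{S^c}.$$
For $L\in\{S,S^c\}$ and fixed $r\ge2$, it follows that $(E\|\zeta_L\|^r)^{1/r}=(1+o(1))|L|\,t_L^{-1/2}$.

We now use the argument of Hardy's inequality. In dimension $|L|$, the field $w\|w\|^{-r}$ has divergence $(|L|-r)\|w\|^{-r}$. Let $b^*$ be any function of the first $n-1$ observations and of $b'$. Integration by parts in $b_L$ and Hölder's inequality give
$$\big(E\|b_L-b^*_L\|^{-r}\big)^{1/r}\le\frac{(E\|\zeta_L\|^r)^{1/r}}{|L|-r}=(1+o(1))\,t_L^{-1/2}.\tag{10}$$
With $b^*=b'$, this shows that $t/\Delta^2$ is bounded in every $L^r$. With $b^*=\langle b\rangle_-$ and $r$ arbitrarily large, Markov's inequality shows that $\|b-\langle b\rangle_-\|^2\ge(1-o_p(1))t$.

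By the covariance bound above, $(b-\langle b\rangle_-)^T(b'-\langle b\rangle_-)$ has second moment at most $\operatorname{tr}V^2=o(t^2)$. Hence $\Delta^2\ge(2-o_p(1))t$. Now (1), (9) and uniform integrability give
$$ED_n^2\le(1+o(1))(1-\eta)^{-1/2}K(t)\le(1+o(1))\Big(\frac{1+1/(MI)}{1-\eta}\Big)^{1/2}K(\tau+a).$$
Letting $\eta\to0$ and $M\to\infty$ completes the proof. ∎

### 7.3 Lemma 2: Statement and proof

**Lemma 2.** *In (5), let $m\asymp n$ and $\sigma^2\asymp1/n$, and put $z_i=X_i^T(\beta-\bar\beta)/\|\beta-\bar\beta\|$. Suppose that under $P_a$, where $0\le a\le s$,*
$$P\{\hat\sigma^2\le(1-c)\sigma^2\}\to1,\qquad\frac1m\sum_ih(R_i)z_i-\|\beta-\bar\beta\|=O_p(n^{-1/2}).\tag{11}$$
*Then the squared error of the output is $\tau_\sigma+a(1+o_p(1))+O_p(\sqrt\phi/n)$, and $\tau_\sigma\sim\phi\sigma^2$.*

**Proof.** Let $w$ be the unit vector along $\beta-\bar\beta$, chosen arbitrarily if this difference vanishes. Condition on $\beta$, $\bar\beta$ and all $(z_i,\epsilon_i)$. On the event in (11), $Z-\beta$ is normal with covariance $\sigma^2\mathrm{Id}-\hat\sigma^2ww^T$, and its mean is $w$ times the difference in (11). Its Kullback–Leibler divergence from $N(0,\sigma^2\mathrm{Id})$ is thus $O_p(1)$.

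So the law of $(\beta,Z)$ is contiguous to its law in the sequence model, where $Z-\beta\sim N(0,\sigma^2\mathrm{Id})$ is independent of $\beta$. It suffices to work in that model, in which the coordinate losses are i.i.d.

Conditioning on $Z_j$ shows that a $N(0,\rho\sigma^2)$ coefficient has risk $\sigma^2F(\rho)$. From (6), $F(0)=o(\phi/p)$, and $F'\to1$ uniformly on $[0,1]$. For $\rho\asymp n/\phi$, the form
$$F(\rho)=1+(\rho-1)\int_{|z|\le\lambda/\sqrt{1+\rho}}z^2g_1(z)\,dz$$
gives
$$|F(\rho)-1|+\rho|F'(\rho)|=O(\lambda^3\rho^{-1/2})=o(1).\tag{12}$$
Hence $\tau_\sigma\sim\phi\sigma^2$, and the expected total loss is $\tau_\sigma+a(1+o(1))$.

The loss of a slab coordinate has second moment at most $3\sigma^4+C\sigma^5\lambda^5/\delta_1=O(\sigma^4)$. For a spike coordinate the second moment is at most
$$3a^2/p^2+C\sigma^4P(|Z_j|>\sigma\lambda)^{1/2}=3a^2/p^2+O(\sigma^4\phi/p).$$
The total variance is therefore $O(\phi/n^2+a^2/p)$, and Chebyshev's inequality applies. ∎

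The pilot of Section 4 satisfies (11), because $\|\beta\|^2=\phi\delta_1^2+o_p(1)$ and $E(Y_iz_i\mid\beta)=\|\beta\|$. Thus $\tilde\tau\asymp\tau$, and under $P_a$,
$$\|\tilde\beta-\beta\|^2=\tilde\tau+a(1+o_p(1))+O_p(\sqrt\phi/n).\tag{13}$$
If $d_n$ is bounded away from zero, then (1) and (4) give $s\ge cn^{-1/2}\tau^{1/4}$, and so
$$\sqrt\phi/n=o(s).\tag{14}$$

### 7.4 Lemma 3: Statement and proof

Define
$$\Gamma_n(u,u')=\frac{ns^2}4K\Big(\tau+\frac{(u+u')s}2\Big).$$

**Lemma 3.** *Let $f$ be singular, $s=O(n^{-1/2})$ and $\liminf d_n>0$. Fix $\eta$, $u\in[0,1]$ and $u_1,\dots,u_r\in(0,1]$. Under $P_{us}$,*
$$-\frac s2T(k_{\tau+u_js})=(1+O(\eta))\int_0^u\Gamma_n(u_j,u')\,du'+N_j+o_p(d_n^2).$$
*The first term is deterministic, and the constant in $O(\eta)$ is absolute. The vector $(N_j/d_n)_j$ is asymptotically centered normal, with covariances $(m/n)\Gamma_n(u_j,u_l)/d_n^2$.*

**Proof.** *The error of $\hat\beta$.* We have $\Lambda\to\infty$ and $\int k_t\le2B$, so $A$ has Lebesgue measure $O(1/\Lambda)$. It follows that $c_A(\tilde\tau)\to I$, and that $m\hat\sigma^2\to1/I$ in probability in Step 3. Moreover,
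$$|c_A'(t)|\le\frac B2\|f''*g_t'\|_{L^1}\le Ct^{-1/2}.$$
Put $\tilde t=\|\tilde\beta-\beta\|^2$. Given $(\beta,\tilde\beta)$, the variables $h(R_i)z_i$ have bounded variance and mean $\tilde t^{1/2}c_A(\tilde t)/c_A(\tilde\tau)$. By (13), this mean differs from $\tilde t^{1/2}$ by at most
$$C\tilde t^{1/2}|\tilde t^{1/2}-\tilde\tau^{1/2}|\le C|\tilde t-\tilde\tau|=O_p(n^{-1/2}).$$
So (11) holds. Lemma 2 and (14) give
$$\hat t:=\|\hat\beta-\beta\|^2=\hat\tau+us+o_p(s),\qquad\hat\tau=(1+O(\eta))\tau,\qquad\|\hat\beta-\tilde\beta\|=O_p(\omega).\tag{15}$$

*Two integrals.* As $t,t'\to0$,
$$\int k_tk_{t'}f\sim K\Big(\frac{t+t'}2\Big),\qquad\frac\partial{\partial t'}\int k_tf_{t'}\sim-\frac12K\Big(\frac{t+t'}2\Big).\tag{16}$$
Indeed, the derivative equals $\frac12\int k_{t+t'}f''=O(1)-\frac12\int k_{t+t'}f\,d\psi$. Both this last integral and $\int k_tk_{t'}f$ are integrals of $g_{t+t'}(z-z')$ against $d\psi(z)d\psi(z')$, with a bounded weight. By (M3), the ratio of the weight to $\sqrt{f(z)f(z')}$ tends to one uniformly on $|z-z'|\le(t+t')^{1/4}$. The remaining region contributes $o(1)$.

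*The set $A$ captures the variance.* Let $k=k_t$ with $t=\tau+u_js\in[u_j\omega^2,\omega^2]$. Let $E^*$ average over a fresh observation with predictor $x$ and residuals $R,\hat R$, keeping $\beta,\tilde\beta,\hat\beta$ fixed. Then $0\le k\le C/\omega$ and $E^*k(\hat R)\le C$. We claim that
$$E^*\big[k(\hat R)^2\mathbf 1\{R\notin A\}\big]=o_p(\Lambda^2).\tag{17}$$

If $|y'|\le\omega\sqrt\Lambda$, then $g_t(y)\le C\sqrt\Lambda\,g_{\Lambda\omega^2}(y+y')$ for all $y$. Thus $R\notin A$ and $|\hat R-R|\le\omega\sqrt\Lambda$ imply $k(\hat R)\le C\Lambda^{3/2}$. This case contributes $O(\Lambda^{3/2})$ to (17).

The event $|\hat R-R|>\omega\sqrt\Lambda$ depends on $x$ only, and has probability $o_p(1)$ by (15). Also,
$$E^*[k(\hat R)^2\mid x]\le e^{B|x^T(\beta-\hat\beta)|}\int k^2f\le C\Lambda^2e^{B|x^T(\beta-\hat\beta)|}.$$
The Cauchy–Schwarz inequality now proves (17).

*The limit law.* Let $\varpi=P^*(R\in A)$. With probability tending to one, $\varpi\ge c/\Lambda$, and hence $m\varpi\to\infty$. Given $(\beta,\tilde\beta)$, the number $n_A$ of main observations with $R_i\in A$ is binomial$(m,\varpi)$.

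Condition further on the indices of these observations, on all other main observations, and on the auxiliary noise. This determines $\hat\beta$. The $n_A$ selected observations remain i.i.d., with the law of a fresh observation given $R\in A$. The second block is unaffected. So the conditional mean of $T(k)$ is
$$m\int k(f_{\hat t}-f_{\hat\tau})+\Big(\frac{n_A}\varpi-m\Big)E^*\big[k(\hat R)\mathbf 1\{R\in A\}\big].$$
The second term is $O_p(\sqrt{n\Lambda})=o_p(\sqrt n\,\Lambda)$, and is negligible because $d_n\asymp s\sqrt n\,\Lambda$. By (1), (15) and (16), the first term multiplied by $-s/2$ is the stated mean, up to $o_p(d_n^2)$.

By (17), the second sum in $T(k)$ has conditional variance $o_p(n\Lambda^2)$. For two of our functions $k,k'$, the first sums have conditional covariance
$$\frac{n_A}\varpi\Big\{E^*\big[k(\hat R)k'(\hat R)\mathbf 1\{R\in A\}\big]+O(1/\varpi)\Big\}=m\int kk'f+o_p(n\Lambda^2).$$
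Here we used (17) and the uniform convergence $f_t/f\to1$ as $t\to0$. By (16), this is the stated covariance. Finally, the summands are bounded by $C/\omega=o(\sqrt n\,\Lambda)$, so Lindeberg's theorem applies conditionally. ∎

### 7.5 Lemma 4: Statement and proof

The next lemma is an asymptotic version of the classical principle that a statistic which retains all the Fisher information is sufficient. For $x>0$, write $\mathcal D_x(P,Q)=\sup_E\{Q(E)-xP(E)\}$.

**Lemma 4.** *Let $Q_{n,u}$, $0\le u\le1$, have positive densities that are continuous in $u$ and continuously differentiable for $u>0$, with Fisher information $j_n(u)$. Let $\gamma(u)=\int_0^u\gamma'$ be a curve in a separable Hilbert space, with $\mathcal I=\int_0^1\|\gamma'\|^2<\infty$. Suppose that:*

*(i) $\limsup\int_0^1j_n(u)\,du\le\mathcal I$.*

*(ii) For every finite family $e_1,\dots,e_r$ in some dense linear subspace, there are randomized statistics that converge in law under $Q_{n,u}$, for each rational $u$, to the normal vector with means $\langle e_j,\gamma(u)\rangle$ and covariances $\langle e_j,e_l\rangle$.*

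*Then $\mathcal D_x(Q_{n,0},Q_{n,1})\to\mathcal D_x(N(0,1),N(d,1))$ for every $x>0$, where $d=\|\gamma(1)\|$.*

**Proof.** Fix $\eta\in(0,1)$. Choose orthonormal $e_1,\dots,e_r$ such that the projection $\gamma_r$ of $\gamma$ satisfies $\int\|\gamma'-\gamma_r'\|^2\le\eta$. The corresponding statistic converges to $N(\gamma_r(u),\mathrm{Id})$, and $d-\sqrt\eta\le\|\gamma_r(1)\|\le d$. Taking half-spaces as events gives the required lower bound.

For the upper bound, partition $\mathbb R^r$ into finitely many boxes $\mathcal C$, with probabilities $q_u(\mathcal C)$ under $N(\gamma_r(u),\mathrm{Id})$. By martingale convergence, the partition can be chosen so that
$$4\sum_{\mathcal C}\int_0^1\big(\partial_u\sqrt{q_u(\mathcal C)}\big)^2du\ge\mathcal I-2\eta.$$
Let $q_{n,u}(\mathcal C)$ be the probability that the statistic falls in $\mathcal C$. By (i), the functions $u\mapsto\sqrt{q_{n,u}(\mathcal C)}$ are bounded in $H^1[0,1]$. By (ii), they converge to $\sqrt{q_u(\mathcal C)}$, uniformly and weakly in $H^1$.

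Let $j_{n,\mathcal C}(u)$ be the conditional variance of the score given the box. The variance decomposition and weak lower semicontinuity yield
$$\limsup_n\int_0^1\sum_{\mathcal C}q_{n,u}(\mathcal C)\,j_{n,\mathcal C}(u)\,du\le2\eta.\tag{18}$$
The conditional laws of the data given $\mathcal C$, at $u=0$ and at $u=1$, differ in total variation by at most $(\int_0^1j_{n,\mathcal C})^{1/2}$.

Call $\mathcal C$ good if $q_1(\mathcal C)<\eta^{-1/2}\min_uq_u(\mathcal C)$. With $G$ standard normal in $\mathbb R^r$, Jensen's inequality gives
$$\sum_{\mathcal C}q_1(\mathcal C)\max_u\log\frac{q_1(\mathcal C)}{q_u(\mathcal C)}\le E\int_0^1|G^T\gamma_r'(u)|\,du+\frac{\mathcal I}2\le\sqrt{\mathcal I}+\frac{\mathcal I}2.$$
So the boxes that are not good have $q_1$-mass at most $C/\log(1/\eta)$.

Let $Q_n'$ be the law that draws the box from $Q_{n,1}$, and then the data given the box from $Q_{n,0}$. Applying (18) and the Cauchy–Schwarz inequality on the good boxes,
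$$\limsup_n\|Q_n'-Q_{n,1}\|_{TV}\le\frac C{\log(1/\eta)}+\sqrt2\,\eta^{1/4}.$$
Finally,
$$\mathcal D_x(Q_{n,0},Q_n')=\mathcal D_x(q_{n,0},q_{n,1})\to\mathcal D_x(q_0,q_1)\le\mathcal D_x(N(0,1),N(d,1)).$$
Let $\eta\to0$. ∎

### 7.6 Proof of Theorem 1

Passing to subsequences, we may assume that $d_n\to d\in[0,\infty]$ and that $s\sqrt n$ converges in $[0,\infty]$. Recall that $\|P_a-\bar P_a\|_{TV}\to0$ uniformly in $a$.

*The case $d=0$.* Lemma 1, (1) and (4) give $\|\bar P_s-\bar P_0\|_{TV}\le\int_0^s\sqrt{i_n(a)}\,da\le Cd_n\to0$.

*The case $d=\infty$.* Suppose first that $s\sqrt n\to\infty$. By (13), under $P_a$,
$$\frac1m\sum_{\text{main}}R_i^2-E\epsilon_1^2-\tilde\tau=a(1+o_p(1))+O_p(n^{-1/2}),$$
which separates $a=0$ from $a=s$. Otherwise $f$ is singular by (4), and Lemma 3 applies with $r=1$ and $u_1=1$. Its statistic is $o_p(d_n^2)$ under $P_0$. Under $P_s$ it exceeds $cd_n^2$ with probability tending to one.

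For $0<d<\infty$ we verify the conditions of Lemma 4 for $Q_{n,u}=\bar P_{us}$, whose information is $j_n(u)=s^2i_n(us)$.

*Singular errors.* The kernels $\Gamma_n$ are positive semidefinite, because $K((t+t')/2)=\int(g_t*\mu)(g_{t'}*\mu)$. By (1) and (4), they are bounded by $C(u+u')^{-1/2}$ and are locally equicontinuous on $(0,1]^2$. Along a further subsequence they converge to a continuous kernel $\Gamma$.

Take the reproducing kernel Hilbert space of $\Gamma$, and put $\gamma'(u)=\Gamma(u,\cdot)$. Dominated convergence gives $\|\gamma(1)\|^2=\iint\Gamma=d^2$. Lemma 1 gives $\limsup\int j_n\le\int\Gamma(u,u)\,du$, which is (i). Lemma 3, with $\eta$ tending to zero sufficiently slowly, gives (ii) on the linear span of the $\gamma'(u)$.

*Regular errors.* Here $s\asymp n^{-1/2}$. Take the real line and $\gamma(u)=ud$. Lemma 1 gives (i). For (ii) we use only the pilot. By (13) and (14), $\tilde t=\|\tilde\beta-\beta\|^2=\tilde\tau+us+o_p(s)$ under $P_{us}$. For a smooth, compactly supported $k$, compute on the main block
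$$T_1=\frac1{\sqrt m}\sum_i\Big(k(R_i)-\int kf_{\tilde\tau}\Big),\qquad T_2=\frac{\|\sum_i\psi(R_i)X_i\|^2}{\sum_i\psi(R_i)^2}.$$

The statistic $T_1$ is asymptotically normal, with mean $\frac12\sqrt m\,us\int kf''$ and variance $\operatorname{Var}k(\epsilon_1)$. As $k\to f''/f$ in $L^2(f)$, its standardized mean approaches $\frac12us\sqrt{mJ}$.

Splitting each $X_i$ along $\beta-\tilde\beta$ and its orthogonal complement gives
$$T_2=\chi^2_{p-1}+\frac{(\sum_i\psi(R_i)z_i)^2}{\sum_i\psi(R_i)^2},$$
where the chi-square variable is independent of $\beta$, $\tilde\beta$ and all $(R_i,z_i)$. The last term equals $m\Psi(\tilde t)+O_p(1+\sqrt{n\tilde t})$, where
$$\Psi(t)=t\Big(\int\psi f_t'\Big)^2\Big/\int\psi^2f_t.$$
The bounds $\|f_t''\|_{L^1}\le C$ and $\|f_t'''\|_{L^1}\le Ct^{-1/2}$ show that $\Psi'(t)\to I$ as $t\to0$. Hence $(T_2-p-m\Psi(\tilde\tau))/\sqrt{2p}$ is asymptotically normal, with mean $musI/\sqrt{2p}$ and variance one, and is asymptotically independent of $T_1$.

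Let $\eta\to0$ and $k\to f''/f$ sufficiently slowly. By (2) and (3), the squares of the two standardized means add up to $u^2d^2$ in the limit. A linear combination of the two statistics therefore gives (ii).

*Conclusion.* In both cases, Lemma 4 shows that $E_{P_0}(dP_s/dP_0-x)_+=\mathcal D_x(P_0,P_s)$ converges, for every $x>0$, to its value for the pair $N(0,1),N(d,1)$. The choice $x=1$ gives the total variation distance. These functions of $x$ are convex, so their right derivatives $-P_0(dP_s/dP_0>x)$ converge as well. This is the stated limit under $P_0$. Le Cam's third lemma gives the limit under $P_s$. ∎

### 7.7 Proof of Theorem 2

Here $s=o(n^{-1/2})$ by (4). Suppose first that the parameters are known, and apply Lemma 3 with $u_j=j/r$. The kernel $\Gamma_n$ is nonincreasing in each argument and is at most $\sqrt2\,d_n^2(u+u')^{-1/2}$. Therefore
$$\frac1r\sum_j\int_0^1\Gamma_n(u_j,u')\,du'\ge(1-C/r-o(1))\,d_n^2,\qquad\frac1{r^2}\sum_{j,l}\Gamma_n(u_j,u_l)\le d_n^2,$$
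with an absolute constant $C$. So the test of Section 4 has the stated size and power once $\eta$ and $1/r$ are small in terms of $\eta_0$.

Next, run the test with deterministic values $(\theta',\phi',\delta_1')$ that satisfy
$$|\theta'-\theta|\le Cn^{-1/2},\qquad|\phi'-\phi|\le C\sqrt\phi,\qquad|\delta_1'/\delta_1-1|\le C\phi^{-1/2}.\tag{19}$$
The quantities $\sigma,\lambda,\tau,\omega,\Lambda$, and the constant factors in $\psi$ and $k_t$, change by factors $1+o(1)$. This does not affect the proofs. Three centerings need more accuracy.

- For the $\sigma$ and $\lambda$ actually used, the computed nominal errors differ from the correct ones by $O(\sqrt\phi/n)$, by (6) and (12). This is already the error allowed in Lemma 2.
- The function $c_A$ is wrong by $O(n^{-1/2})$, which preserves (11).
- Using $\theta'$ in the density changes $m\int kf_{\hat\tau}$ by $O(\sqrt n)=o(\sqrt n\,\Lambda)$, since $\int k\le C$.

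Thus the limits are unchanged. They hold conditionally on $\beta$, in probability.

It remains to find estimates satisfying (19). Reserve one more block of $m_1$ observations. On it form (5) with $\bar\beta=0$, $h(y)=y$ and $n\sigma^2=\lfloor2n\hat\sigma^2\rfloor+1$. With high probability $n\sigma^2$ takes one of boundedly many values, and the contiguity argument of Lemma 2 applies on the event that each is chosen. Put
$$M_2=\sum_j(Z_j^2-\sigma^2),\qquad M_4=\sum_j(Z_j^4-6\sigma^2Z_j^2+3\sigma^4).$$
Computing means and variances in the sequence model gives
$$M_2=\|\beta\|^2+O_p(n^{-1/2})=\phi\delta_1^2\{1+O_p(\phi^{-1/2})\},\qquad M_4=3\phi\delta_1^4\{1+O_p(\phi^{-1/2})\}.$$
Also, the block average of $Y_i^2$ minus $M_2$ equals $2/\theta^2+O_p(n^{-1/2})$. Solving these three equations gives estimates with the rates in (19).

Following Le Cam, round $\sqrt{\phi'}$ to an integer, then $\log\delta_1'$ to a multiple of $1/\sqrt{\phi'}$, and $\log\theta'$ to a multiple of $n^{-1/2}$. With probability arbitrarily close to one, the rounded triple belongs to a deterministic set of bounded size whose members satisfy (19). Given $\beta$, it is independent of the remaining blocks. The conditional limits above therefore also hold for the estimated triple. ∎
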